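# Reliable Feedback in Every Sequential Equilibrium from a Small Chance of Honesty

Claude

*Autonomous unpublished manuscript*

## Abstract

A client and a provider who trade repeatedly both know the quality of each service, while the reputation mechanism does not. They can try to control its record through threats, bribes and private talk. We show that an arbitrarily small chance of honesty suffices to obtain a true record.

We assume independent types, a common discount factor, freedom to leave between rounds, and lifetime payoffs (side payments included) that vary by at most $V$. We also assume that nobody can be proved dishonest by accident. We describe a mechanism with public messages, no subsidy and a refundable deposit of $39V$. If each party is honest with positive probability, then in every sequential equilibrium all reports are true and no fine is paid, for as long as the parties stay. The mechanism uses no knowledge of the priors. Combined with a warranty, it makes cooperation the unique equilibrium outcome in the market of Jurca and Faltings, for every discount factor. A deposit of order $V$ is necessary for a guarantee of this generality, and no finite mechanism with public, sequential moves gives it for all priors when the parties can talk.

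## 1. Introduction

Reputation mechanisms are meant to do the work of a verification authority without its cost. They record what the participants say, and the market punishes those whose record is bad. The difficulty is that the only witnesses to a transaction are the two people with a stake in it.

Jurca and Faltings (2007) proposed to rely on the client's own reputation. If some clients always tell the truth, a rational client may imitate them in order to be served well. Their mechanism has a truthful equilibrium, and they bound the fraction of false reports in its Pareto-optimal equilibria. In their running example this bound stays at 10% unless about a quarter of the clients are believed honest. They leave open the treatment of greedy providers and reporting mistakes, as well as sharper bounds for malicious clients.

We address the question behind their work: can a chance of honesty, however small, fully replace verification in a long relationship?

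There are three obstacles. A fine that deters lying when it is imposed with probability $\mu$ must be of order $1/\mu$, and the designer rarely knows $\mu$. Each party can also reward or punish any message of the other through future play. Finally, rational parties can tell each other that they are not honest, which removes the doubt on which the argument rests.

Our mechanism lets the provider report first, and the client accept or object. An objection starts a *hearing*, in which the parties take turns to hold their position or yield. After each hold, a coin decides whether the hearing ends with both being fined. The mechanism never learns who is right. The parties know, however, and only the one in the right can still be honest. We show that the other yields at once. The report also answers a second question: has either party done something that an honest party would never do? Whoever has done so pays the other. Each party then prefers to keep its honesty in doubt.

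In the setting of Section 3 we obtain the following results.

- If both parties may be honest, every report is true in every sequential equilibrium, and the mechanism moves no money (Theorem 1). The rational types may have any bounded preferences, including spite and greed.
- If only the client may be honest, the same holds provided that honest clients behave deterministically and the designer knows a lower bound on their probability (Theorem 2).
- Suppose that actions are observed, honest behavior is deterministic, and each party is honest with probability at least $\mu$ and arbitrarily irrational with probability at most $\eta$. Then the probability that a false report is *ever* made is $O(\eta/\mu^4)$ (Theorem 3).
- The deposit is optimal up to a constant factor. Among mechanisms with public, sequential moves, unbounded length is needed to cover all priors (Theorem 4).

Section 2 reviews related work and Section 3 gives the model. Section 4 describes the mechanism and analyzes the hearing. Section 5 proves the main theorem, Section 6 adds irrational parties, and Section 7 gives the lower bounds. We close with a discussion of the assumptions.

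## 2. Related Work

Peer prediction rewards a report by comparing it with other reports (Miller, Resnick, & Zeckhauser, 2005). Witkowski (2010) extends it to sanctioning mechanisms when the seller may be a commitment type. These results make truth one equilibrium among possibly many. Fining both sides of a disagreement appears in Papaioannou and Stamoulis (2005). From Jurca and Faltings (2007) we take the order of the reports and the idea of a reputation for honest reporting.

Reputation effects go back to Kreps and Wilson (1982), Milgrom and Roberts (1982), and Fudenberg and Levine (1989). Between equally patient players they can fail (Cripps & Thomas, 1997). The positive results of Cripps, Dekel, and Pesendorfer (2005) and Atakan and Ekmekci (2012, 2015) bound payoffs in particular classes of games as the discount factor tends to one. We are free to design part of the game, and this lets us determine reports exactly at every discount factor.

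Our hearing is a reputational war of attrition. The argument that a posterior must grow by a constant factor at each step comes from the chain-store papers of 1982. That a player known to be rational concedes to one who may be committed is familiar from Abreu and Gul (2000). Random termination is what keeps this argument valid, with bounded fines, when future play can depend on every move.

In implementation theory, Moore and Repullo (1988) and Glazer and Ma (1989) settle disputes by exploiting preferences that vary with the truth. The quality of a past service need not affect preferences, and full implementation is then impossible without further assumptions (see Pei & Strulovici, 2021). A taste for honesty restores it (Matsushima, 2008; Dutta & Sen, 2012; Kartik, Tercieux, & Holden, 2014).

The closest work is the digital court of Matsushima and Noda (2020), in which a small fraction of honest agents selects a unique equilibrium with the correct judgment. Milionis et al. (2025) obtain uniqueness from a similar assumption. These mechanisms are analyzed as one-shot games. A reporter does not face a partner who can retaliate against her message, and the probability of honesty is not something the parties can erode. Chassang and Padró i Miquel (2019) handle retaliation by garbling reports, and Barron and Guo (2021) show how threats to misreport can destroy cooperation. To our knowledge, no earlier result gives an exactly true public record in all sequential equilibria of general long-run relationships. Our payment for exposure is related to the rewards for informers studied by Spagnolo (2004).

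## 3. The Setting

A client $C$ (she) and a provider $P$ (he) interact in rounds $t=0,1,\dots$. Their private types are drawn independently from finite sets. Party $i$ is *honest* with probability $\mu_i<1$, and its other types are *rational*. The mechanism keeps a *file* on the pair, which is initially open. While it is open, a round has three parts.

1. **Participation.** The parties simultaneously and publicly choose to stay or leave. If either leaves, the file is closed.
2. **Dealings.** The parties play finitely many stages. In each stage both choose actions from finite sets, which may depend on the shared history. Each action produces a signal from a finite set. The two signals are drawn independently, and the law of each depends only on that action and the shared history. Both parties see both signals. The mechanism sees neither.
3. **Feedback.** The shared history determines a *fact* $y_t$ in a finite set $Y$, which the mechanism tries to record.

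The *shared history* consists of everything both parties have seen. A party's *private history* consists of its type and its past actions. An observed action is one whose signal reveals it. After the file is closed the dealings may continue in any way, but the mechanism takes no further part.

In round $t$ a rational party receives a payoff $g_i^t\in[0,1]$, plus any transfer from the mechanism. Here $g_i^t$ is an arbitrary function of its type and of all play up to the end of the round, including the messages sent to the mechanism. It covers prices, effort, side payments and any sanction attached to the record. Both parties discount by $\delta\in(0,1)$, and we put
$$V=\frac1{1-\delta}.$$
When we study round $t$, "payoff" means the discounted sum from that round on. It consists of transfers and a *stake* in $[0,V]$.

An honest party never leaves. In the dealings it follows a fixed, possibly mixed, strategy that we call its *code*. The designer need not know the code. Honest behavior toward the mechanism is described in Section 4.1.

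A party is *exposed* at a shared history if its honest type could not have produced its signals and moves in that history. We make one assumption about the dealings.

**(A) Exposure is never accidental.** Each action of an unexposed party either exposes it for sure, or is *safe*, meaning that it cannot expose it.

This holds for observed actions. It also holds for hidden actions whose signal has full support under the code. A safe action always exists, since any action that the honest type might take is safe.

### 3.1 Examples

In the market of Jurca and Faltings, the provider privately chooses his effort. High effort costs $c$ and gives high quality with probability $\alpha\in(0,1)$. Low effort is free and gives low quality. The client values high quality at $u$ and low quality at $0$. The price is $p<u$, and a reliable outside supplier charges $p(1+\rho)$. The fact is the quality. If the code prescribes high effort, both qualities are consistent with it, so (A) holds.

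We may add stages in which the parties talk, make threats or pay each other. A *malicious* client who enjoys damaging the provider is a rational type with suitable payoffs, and so is a *greedy* provider who enjoys exploiting her. Two-way trade is covered by letting $y_t$ list the qualities supplied by both sides.

## 4. Behavior and Reporting Incentives

### 4.1 The Reputation Mechanism

Put $R=3V$. The feedback part of a round runs as follows.

**Report.** The provider announces a pair $(r,e)$, with $r\in Y$ and $e\in\{\text{none},C,P\}$. If $e$ names a party, that party pays $R$ to the other.

**Hearing.** The parties move alternately, starting with the client. The mover *yields* or *holds*.

- If the client yields, the hearing ends with no further payment.
- If the provider yields, the hearing ends and he pays her $8R$.
- After a hold, a fair coin is tossed. On heads the hearing ends in *deadlock*: the client is fined $4R$ and the provider $12R$. On tails the other party moves.

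**Record.** The client *accepts* if she yields at her first move. If she accepts and $e=\text{none}$, then $r$ is recorded and the file stays open. Otherwise nothing is recorded and the file is closed.

Both parties see all moves and tosses. To allow talk during the hearing, a hold may carry a remark from a finite set, which the mechanism ignores.

Transfers occur in at most one round, and their sum is never positive. Nobody loses more than $13R=39V$, which is the deposit. A rational party can avoid all transfers after the current round by leaving.

A report is *true* if $r=y_t$ and $e$ names the party exposed at the end of the dealings, with $e=\text{none}$ if there is none. When both are exposed, any convention will do. The provider is *in the right* after a true report, and the client after a false one. The other party is *in the wrong*.

An honest provider makes the true report and always holds. An honest client accepts a true report and always holds against a false one. Honest parties use the empty remark, and we call such a move an *honest hold*.

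### 4.2 Analysis of Equilibria

We use sequential equilibrium, treating the moves of honest types as moves of chance.

An equilibrium exists by the usual limit argument (compare Fudenberg & Levine, 1983). There are countably many information sets, each finite. Discounting and the coin make expected payoffs continuous in the product topology. If each of the $m$ actions at an information set must have probability at least $\epsilon/m$, the Fan–Glicksberg theorem gives a profile that is optimal at every information set under this constraint. A subsequential limit of strategies and beliefs as $\epsilon\to0$ is consistent and has no profitable one-step deviation, so it is a sequential equilibrium.

Beliefs have a simple form. Under a completely mixed profile of the rational types, the probability of a shared history $h$ and private histories $\omega_C,\omega_P$ is $f_C(h,\omega_C)f_P(h,\omega_P)$ times the probability of the tosses. Here $f_i$ is the product of the prior of $i$'s type and the probabilities of its actions and signals. The sum of $f_i(h,\cdot)$ is at most one, and the honest type's contribution does not depend on the profile. Normalizing and passing to the limit, we obtain distributions $\pi_i(h)$ on private histories with these properties.

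- **(B1)** The other party's belief about $i$ is $\pi_i(h)$, whatever its own private history.
- **(B2)** Only $i$'s own signals and moves change $\pi_i$. They do so by Bayes' rule whenever they have positive probability.
- **(B3)** The *reputation* $z_i(h)$, the probability under $\pi_i(h)$ that $i$ is honest, is positive exactly when $i$ is unexposed.

Fix an equilibrium. Probabilities and averages at $h$ refer to $\pi_C(h)\times\pi_P(h)$ and the equilibrium strategies. All statements below apply on and off the equilibrium path.

In a hearing, define a party's *gain* as its transfer minus the transfer it would get by yielding. For both parties the gain is $8R$ if the opponent yields, $-4R$ in deadlock, and $0$ if the party itself yields.

**Proposition 1.** *Consider a hold with a given remark. Let $x$ be the probability that the opponent holds in reply if the coin shows tails.*

*(a) Just after a hold by its opponent, a party's expected gain is at most $-R$ under any strategy.*

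*(b) A rational party makes the given hold only if $x\le 2/3$.*

*(c) Making this hold and yielding at the next opportunity has expected gain $R(2-5x)$. If $x\le1/5$ and the move is not the client's first, no rational type yields.*

**Proof.** A party that holds has expected gain at most $(8R-4R)/2=2R$. After the opponent's hold, the expected gain is therefore at most $(-4R+2R)/2=-R$. This is (a).

It follows that the given hold has expected gain at most
$$-2R+\tfrac12\big(8R(1-x)-Rx\big)=R\left(2-\tfrac92x\right).$$
For $x>2/3$ this is below $-R$. Holding closes the file, so the rest of the payoff is at most $V<R$. Yielding, and leaving if necessary, gives gain zero and a nonnegative stake. This proves (b).

Holding once has expected gain $-2R+\frac12(8R(1-x)-2Rx)=R(2-5x)$, which is at least $R$ when $x\le1/5$. After the client's first move the file is certain to close, so yielding gives only a stake of at most $V<R$. ∎

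The next result shows that any positive reputation wins the hearing.

**Proposition 2.** *At any move of the party in the wrong, if the party in the right is unexposed, the mover yields with probability one.*

**Proof.** Let $z>0$ be the reputation of the party in the right. We prove by induction on $n$ that the claim holds whenever $z>(2/3)^n$. For $n=0$ there is nothing to prove.

An honest party never holds when in the wrong. Suppose that a rational type does. By Proposition 1(b), the opponent then holds with probability $x\le2/3$. Its honest type holds for sure, so an honest hold raises its reputation to at least
$$z/x>(2/3)^{n-1}.$$
For $n=1$ this is impossible. For $n>1$, the induction hypothesis says that an honest hold is answered by yielding. By Proposition 1(c), no rational type of the party in the right yields. Hence $x=1$, a contradiction. ∎

**Proposition 3.** *Suppose that both parties have stayed in the current round and that party $j$ is unexposed. If $j$ takes only safe actions and then behaves honestly toward the mechanism, its expected transfer in this round is at least $R$ times the probability that the other party is exposed at the end of the dealings.*

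**Proof.** Party $j$ remains unexposed throughout. If $j$ is the provider, his true report is accepted by Proposition 2. He receives $R$ if the client is exposed and $0$ otherwise.

If $j$ is the client, she receives the corresponding amounts after a true report. After a false report she holds, and by Proposition 2 the provider yields if he gets to move. Her expected transfer is then at least $-R+(8R-4R)/2=R$. ∎

By following this plan and then leaving, a rational type secures the same amount as its total payoff.

## 5. Keeping a Reputation for Truthful Reporting

Proposition 2 is of no use once both parties are exposed, and they might profit jointly from reaching that point. We now show that they never reach it.

**Theorem 1.** *Assume (A) and $\mu_C,\mu_P>0$. In every sequential equilibrium, at every shared history where the file is open and neither party is exposed, with probability one the actions in the dealings are safe, the report is true, and the client accepts it.*

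*Consequently, on the equilibrium path the mechanism records $y_t$ in every round until a party leaves, and it never makes a transfer.*

**Proof.** *Step 1: being the only exposed party is unprofitable.* Consider a history just after a stage of the dealings, at which $i$ is exposed and $j$ is not.

By Proposition 3, each rational type of $j$ has payoff at least $R$, so its expected discounted transfers are at least $R-V$. The honest type of $j$ has expected transfer at least $R$ in this round, after which the file is closed. The transfers of the two parties sum to at most zero. Hence the average payoff of $i$ is at most
$$V-(R-V)=-V. \tag{1}$$

*Step 2: nobody becomes exposed in the dealings.* Consider a stage before which neither party is exposed. Let $q_i$ be the probability that $i$ takes an exposing action, and suppose that $q_C+q_P>0$.

If only one of these numbers is positive, let $i$ be the corresponding party. If both are positive, note that conditional on both parties becoming exposed, their expected payoffs sum to at most $2V$. In that case let $i$ be a party whose conditional expected payoff is at most $V$. Let $j$ be the other party.

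The two actions are independent. By (1), the private histories of $i$ that take exposing actions receive on average at most
$$-(1-q_j)V+q_jV.$$
All of them are rational, and by Proposition 3 each could secure $q_jR$ instead. The difference is at least $V+q_j(R-2V)>0$, which contradicts optimality.

*Step 3: a false report is never accepted.* Suppose that neither party is exposed at the end of the dealings and that the report is false. By Propositions 2 and 1(c), an honest hold gives the client an expected gain of $2R$.

Suppose that she accepts with positive probability. The payment made with the report is sunk, so we leave it out. If the file closes, acceptance gives her at most $V$. If the file stays open, we must also bound her future transfers. The provider is now known to be rational, and each of his types can leave at the start of the next round. His expected discounted transfers from that round on are therefore at least $-V$, and hers are on average at most $V$.

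In both cases the accepting types receive on average at most $2V<2R$. One of them would do better by holding, a contradiction.

*Step 4: the report is true.* By Step 3, the client holds against any false report. By Proposition 1(a), the provider's payoff from such a report is at most
$$V+R-8R-R<0.$$
By Proposition 3 the true report secures him at least zero. He therefore makes it, and by Proposition 2 the client accepts.

Both parties are unexposed at the start of the game. Staying, reporting truthfully and accepting a true report expose nobody. The last assertion follows by induction over the stages. ∎

The theorem confines rational parties to safe actions. If the codes have full support, this is no restriction. If the codes exclude bribes, no bribe is paid while the file is open, although the mechanism could not have seen one.

### 5.1 When Only the Client May Be Honest

Jurca and Faltings assume no honest providers. A deadline can take their place. In the *truncated* mechanism, $e$ is restricted to $\{\text{none},C\}$, and the client's $K$-th hold leads to deadlock without a toss. We regard the provider as never exposed, and all his actions as safe.

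**Theorem 2.** *Assume (A) for the client and $\mu_P=0$. Suppose that the honest client's signal in each stage is determined by the shared history. If $(2/3)^{K-1}<\mu_C$, the conclusions of Theorem 1 hold for the truncated mechanism.*

**Proof.** The forced deadlock preserves the upper bounds in Proposition 1(a) and (b). Part (c) remains true for $x=0$, except at the client's last move. The proofs of Proposition 3 and Theorem 1 use Proposition 2 only at the first move of the party in the wrong, so it suffices to treat that move.

Suppose the report is true. At her $K$-th move the client yields, since holding costs $4R>V$. If she surely yields at her $(k+1)$-th move, the provider surely holds just before it, by Proposition 1(c). She then yields at her $k$-th move, by Proposition 1(b). By backward induction she accepts.

Suppose the report is false. The induction in Proposition 2 shows that the provider yields whenever $z_C>(2/3)^n$ and the client has at least $n$ moves left. Indeed, the case $n=1$ uses only $x\ge z_C>2/3$, and for $n>1$ her next move is not her last. While the client is unexposed, her honest type produces each of her signals and moves with probability one, so $z_C\ge\mu_C$. The claim therefore applies to the provider's first move, with $n=K-1$. ∎

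### 5.2 The Market of Jurca and Faltings

Whether the parties stay depends on their relationship. Consider the market of Section 3.1, with one rational type on each side. Assume that trade benefits both:
$$\alpha p>c,\qquad \alpha(u-p)>u-p(1+\rho).$$
Allow finitely many stages of observed talk and bounded voluntary payments in each round. The codes prescribe silence, no voluntary payments and high effort. Once the file is closed, the client uses the outside supplier and the provider earns zero.

We attach a warranty to the record. The client pays $\hat p=p+(1-\alpha)(u-p)$ for each service, and the provider pays her $u$ when low quality is recorded. These payments are part of $g_i^t$. In money, $V$ is the range of the per-round payoffs divided by $1-\delta$.

**Corollary 1.** *Under the hypotheses of Theorem 1 or Theorem 2, for every $\delta\in(0,1)$, all sequential equilibria of this market have the same outcome. Nobody leaves, the provider always exerts high effort, and the record is true. The expected payoffs per round are $\alpha(u-p)$ and $\alpha p-c$.*

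**Proof.** Consider histories at which the file is open and nobody is exposed. The record is true there, and the client pays nothing voluntarily. Apart from any gift from the provider, a round gives her $u-\hat p=\alpha(u-p)$ whatever the quality. It gives him $\alpha p-c$ in expectation with high effort, and $-\alpha(u-p)$ with low effort.

The client is honest with positive probability, and then she stays. So the provider does strictly better by staying for one round and working than by leaving. Given that he stays, she too does strictly better by staying for one round.

Thus nobody leaves at any such history. The provider can secure $\alpha p-c$ in every round by working and making no gifts. No round on the equilibrium path gives him more in expectation, so this is what he does. ∎

These are the payoffs of the cooperative equilibrium of Jurca and Faltings. In their pizza example, $p=1$, $u=2$, $c=0.8$ and $\alpha=0.99$, so $\hat p=1.01$. Their 10% bound on false reports is replaced by zero, at any positive prior. The price is a large deposit: without side payments and with $\delta=0.95$, we have $V=80$ and a deposit of $3120$.

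## 6. The Threat of Erratic Parties

Theorem 1 already covers malice that is worth a bounded amount. Some parties may instead lie at any cost, or make mistakes, and rational parties may then imitate them. We give each party an additional *erratic* type, which follows an arbitrary fixed strategy in all parts of the game.

**Theorem 3.** *Suppose that all actions in the dealings are observed and that both codes are deterministic. Suppose that each party is honest with probability at least $\mu>0$ and erratic with probability at most $\eta$. There is an absolute constant $c_0$ such that, in every sequential equilibrium under the mechanism of Section 4.1, the probability that a false report or a transfer ever occurs is at most $c_0\eta/\mu^4$.*

**Sketch of Proof.** A party in the wrong can hold only if doing so makes it look erratic with probability at least $\mu^4$. The strict inequalities in the proof of Theorem 1 then survive as long as erratic types are much less likely than that. The posterior probability of an erratic type is a martingale, so it seldom becomes this large. The full proof is in Appendix A. ∎

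The bound covers the entire relationship and does not depend on $\delta$.

## 7. Limits on Deposits and Hearings

Our lower bounds already hold for a *single dispute*. Both parties know a fact $y\in\{0,1\}$. Each has one rational type, and is honest with probability at most $\mu$. The designer specifies the honest strategies, which may depend on $y$. Transfers lie in $[-N,N]$. A rational party also has a stake in $[0,V]$, which may be any function of the record and of the moves that both parties see.

A mechanism is *reliable* if, for all stakes and both facts, sequential equilibria exist and all of them record $y$ with probability one.

A mechanism is *open of length $K$* if it is a finite tree in which the parties move one at a time, at most $K$ times in total on any path, and both see all moves, including those of chance. Since the parties can talk, any move may carry a remark that honest types never make.

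**Theorem 4.** *(a) Every reliable mechanism has $N\ge V/4$.*

*(b) Every reliable open mechanism of length $K\ge1$ satisfies*
$$\left(\frac{4K(2N+V)}{V}\right)^{K}\ \ge\ \frac1{4\mu}.$$

**Sketch of Proof.** For (a), let the parties prefer opposite records, and let each behave as if its preferred fact were true. For (b), choose stakes that reward one fixed way of playing the mechanism. Each move can amplify the influence of the honest types only by a bounded factor. The full proof is in Appendix B. ∎

No finite open mechanism is therefore reliable for all $\mu>0$. Our hearing has no fixed length, although it contains at most two holds in expectation under any strategies. With $N=O(V)$, part (b) requires length $\Omega(\log(1/\mu)/\log\log(1/\mu))$. The truncated mechanism has length $O(\log(1/\mu))$.

## 8. Discussion and Future Work

The deposit is the main practical cost. We have not optimized the constant 39, and we ignore any cost of holding the money. Theorem 4 shows that its order cannot be improved when stakes are arbitrary, but particular markets may need far less. The bound $V$ must also cover side payments, so we offer no protection against enforceable side contracts of unlimited size.

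Honest parties are assumed willing to risk their deposit. Under Theorem 1 they never have to, but the result depends on how they would behave. It also uses sequential rationality, and we make no claim about all Nash equilibria.

We need both parties to see the same fact. Theorem 3 tolerates mistakes whose total probability is small, but it does not cover a constant rate of misperception in every round. Its condition $\eta\ll\mu^4$ is also stronger than that of the one-shot court of Matsushima and Noda (2020), which asks only that honest agents be more likely than dishonest ones. Closing this gap, allowing correlated types and removing assumption (A) remain open.

## 9. Conclusions

We have described a mechanism that obtains a true record of facts seen only by two interested parties. In our setting it does so in every sequential equilibrium, for every positive probability of honest types, with a deposit proportional to the value of the relationship. A randomly terminated hearing lets an arbitrarily small reputation decide any dispute, and a payment for exposure stops the parties from giving that reputation up. Under these assumptions, sanctions can be based on unverified reports as safely as on verified ones.

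## Appendix A. Proof of Theorem 3

Properties (B1)–(B3) and Proposition 1 are unaffected by erratic types. Let $\eta_i$ be the probability under $\pi_i$ that $i$ is erratic. For the purpose of averaging, give honest and erratic types a stake of zero.

Let $\kappa<1/3$ be a small absolute constant and put $\theta=\kappa\mu^4$. We prove the theorem with $c_0=2/\kappa^2$, so we may assume $\eta\le\kappa\theta$. The constants in $O(\cdot)$ are absolute. All payoffs lie in $[-39V,28V]$, so discarding an event of probability $O(\kappa)$ changes an average by $O(\kappa V)$.

While $i$ is unexposed, its honest type makes each of its choices with probability one. Hence
$$z_i\ge\mu,\qquad \eta_i\le\eta_i/z_i\le\eta/\mu\le\kappa. \tag{2}$$

*Step 1: the hearing.* Let $i$ be in the wrong and about to move, and let $j$ be unexposed with reputation $z$. We claim that any hold made with positive probability leaves a posterior $\eta_i'\ge z^4$. By Bayes' rule, the claim implies
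$$\Pr[i\text{ holds}]\le\eta_i/z^4. \tag{3}$$

We use induction on $n$, for $z>(2/3)^n$. The case $n=0$ is empty. If only the erratic type makes the hold, then $\eta_i'=1$. Otherwise a rational type makes it, so $j$ holds in reply with probability at most $2/3$. An honest hold therefore raises $j$'s reputation to some $z'\ge3z/2$, and by (2) some rational type of $j$ yields. By Proposition 1(c), the honest hold must be answered by a hold with probability above $1/5$. The induction hypothesis gives $\eta_i'/z'^4>1/5$, and so
$$\eta_i'>\tfrac15\left(\tfrac32\right)^4z^4>z^4.$$

*Step 2: the guarantee.* Let an unexposed party $j$ follow the plan of Proposition 3. That proof is unchanged unless the opponent $i$ holds when in the wrong, which costs $j$ at most a further $12R$. By (B2), $\eta_i$ is a martingale whatever $j$ does. By (2) and (3), the expected transfer of $j$ is at least
$$R\Pr[i\text{ is exposed at the end of the dealings}]-12R\eta_i/\mu^4. \tag{4}$$

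Call a history *calm* if the file is open, neither party is exposed, and $\eta_C+\eta_P\le\kappa\theta$. Call a move of $i$ *quiet* if it has positive probability and leaves $\eta_i\le\theta$. If $\eta_i\le\kappa\theta$ before the move, Markov's inequality shows that the moves that are not quiet have total probability at most $\kappa$.

*Step 3: at a calm history, no exposing action in the dealings is quiet.* Suppose that $i$ takes a quiet exposing action and $j$ takes a safe one. By (4), each rational or honest type of $j$ has expected discounted transfers at least $R-V-O(\kappa V)$. By (2), $j$ is erratic with probability at most $\kappa$. So the average payoff of $i$ is at most $-V+O(\kappa V)$.

Let $q_i$ be the probability of a quiet exposing action by $i$, and suppose that $q_C+q_P>0$. Choose $i$ as in Step 2 of Theorem 1, conditioning now on both parties taking quiet exposing actions. The rational types of $i$ that take such actions receive on average at most
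$$-(1-q_j)V+q_jV+O(\kappa V).$$
By (4), each could secure $q_jR-O(\kappa V)$. The difference is at least $V-O(\kappa V)$, a contradiction for small $\kappa$.

*Step 4: at a calm history, no false report is quiet.* Suppose that one is. By (3) and Proposition 1(c), an honest hold gives the client an expected gain of at least $2R-O(\kappa V)$.

If acceptance were quiet, both parties would be rational with probability at least $1-2\theta$ after it. As in Step 3 of Theorem 1, the rational types that accept would then receive on average at most $2V+O(\kappa V)$, apart from the sunk payment. This is less than holding gives. So acceptance is not quiet, and has probability at most $\kappa$.

A rational provider who makes the report therefore receives at most $V-8R+O(\kappa V)$, by Proposition 1(a). By (4) the true report secures him $-O(\kappa V)$. So no rational type makes the false report, contradicting its quietness.

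*Step 5: conclusion.* By Step 1, a hold against a true report at a calm history is not quiet either. A false report or a transfer requires an exposing action, a false report, or a hold against a true report. By the preceding steps, at or before the first such event the sum $\eta_C+\eta_P$ exceeds $\kappa\theta$. This sum is a nonnegative martingale that starts at no more than $2\eta$. By the maximal inequality, the probability that it ever exceeds $\kappa\theta$ is at most $2\eta/(\kappa^2\mu^4)$. ∎

## Appendix B. Proof of Theorem 4

*(a)* Give the provider a stake of $V$ unless $0$ is recorded, and the client a stake of $V$ unless $1$ is recorded. The stakes are zero otherwise. Fix an equilibrium for each fact $y$, and let $s_i^y$ be the strategy of $i$ in it, averaged over types.

Under the profile $(s_P^1,s_C^0)$, let $a$ be the probability that $0$ is not recorded, and $b$ the probability that $1$ is not recorded. Then $a+b\ge1$.

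When $y=0$, the rational provider receives at most $N$ in equilibrium, and could obtain at least $aV-N$ by playing $s_P^1$. Hence $aV\le2N$. The client's deviation to $s_C^0$ when $y=1$ gives $bV\le2N$. Adding the two, $V\le4N$.

*(b)* Let $\sigma$ be a pure backward-induction equilibrium of the tree when both parties are rational and care only about transfers. Give party $i$ the stake $V(1-d_i/K)$, where $d_i$ counts its moves that differ from $\sigma$, ignoring remarks. If $\sigma$ is followed afterwards, a move that differs from $\sigma$ now costs the mover at least $V/K$.

Payoffs lie in an interval of length $\Delta=2N+V$. Put $L=4K\Delta/V\ge4$, and fix a fact and a sequential equilibrium.

We claim the following. At a node with at most $k$ moves of the parties remaining and with $s=z_C+z_P$, the probability that play departs from $\sigma$ at or after that node is at most $sL^k$.

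We use induction on the height of the node. Leaves and chance nodes are immediate. Consider a node of party $i$, where we may assume $sL^k<1$. Let $U$ be its payoff if $\sigma$ is followed from this node on. By coupling the chance moves, an expected payoff differs from the payoff under $\sigma$ by at most $\Delta$ times the probability of a departure.

The rational type of $i$ can follow $\sigma$ and add the remark, which reduces $z_i$ to zero. By induction, a later departure then has probability at most $sL^{k-1}<1/L$. So this type can obtain at least $U-V/(4K)$.

Let $m$ be a move, with or without the remark, that differs from $\sigma$ and has positive probability. Let $s_m$ be the value of $z_C+z_P$ after it, and suppose that $s_mL^k<1$. Then $i$ is rational with probability at least $1/2$ after $m$, so the rational type makes this move. Conditional on that type, a later departure has probability at most $2s_mL^{k-1}<2/L$. Its payoff from $m$ is therefore at most
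$$U-\frac VK+\frac{2\Delta}{L}=U-\frac{V}{2K},$$
which contradicts optimality. Hence $s_mL^k\ge1$ for every such move.

After a move $m$ that agrees with $\sigma$, the probability of a departure is at most $s_mL^k$ by induction. The total probability is thus at most $\sum_m\Pr[m]\,s_mL^k=sL^k$, which proves the claim.

At the root $s\le2\mu$. If $2\mu L^K<1/2$, then under both facts play follows $\sigma$ with probability above $1/2$. Reliability would require $\sigma$ to record $0$ with probability above $1/2$, and also to record $1$ with probability above $1/2$. This is impossible, so $L^K\ge1/(4\mu)$. ∎
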